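# A Short Stability Proof for Co-Designed Extremum Seeking with Average Event Triggering

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the stability theorem of Luo, Coutinho, Rodrigues, Oliveira and Krstić for event-triggered extremum seeking on quadratic maps with polytopic Hessian uncertainty. As in the statement of that theorem, we assume that the co-design inequalities are feasible and that the triggering condition is imposed on averaged signals. A parity identity and one differential inequality then give the input and output bounds, with the same decay rate and overshoot constant. They hold on any ball of initial conditions, for fixed probing amplitudes and a sufficiently high frequency. No averaging theorem or linearization is used. The original proof also asserts the bounds when the trigger monitors the instantaneous gradient estimate. That extension fails: the loop never advances past the initial time, and in a two-dimensional example its regularizations drift away from the optimizer.

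## I. INTRODUCTION

Extremum seeking (ES) locates the optimizer of an unknown map by perturbing its input and demodulating its output [5]. Event-triggered control saves transmissions by holding a signal until its error exceeds a threshold [11]. The two were combined for static maps in [8].

Luo et al. [6] design the gain and the trigger jointly through a linear matrix inequality (LMI). Their main result, [6, Theorem 1], assumes this LMI and an average triggering mechanism. It concludes that the average system is exponentially stable and that the input approaches an $\mathcal O(a+1/\omega)$ neighborhood of the optimizer at a prescribed rate. Its proof discards a quadratic term and relies on averaging for differential inclusions [4], [7].

Rodrigues, Oliveira, Krstić and Jiang [9], [10] later avoided averaging theorems by combining persistence of excitation with a small-gain argument. They observed that a relative trigger can accumulate events at the zeros of the gradient estimate, and added an offset. Their results concern scalar gains and have an extra threshold-dependent residual, so they do not give the theorem of [6]. Abdelgalil and Poveda [1] filter the estimate before triggering and apply hybrid averaging.

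Our proof uses the fact that the one-period means of the true signals satisfy the average dynamics up to a measurement error of order $1/\omega$. The strict LMI absorbs this error. Integration over one period is borrowed from the time-delay approach to averaging [2], [13], and its combination with an input-to-state estimate from [12]. The moving-average gradient estimator appears in [3], and the Lyapunov treatment of relative thresholds in [11]. No result of these papers is assumed.

The scope needs one qualification. The theorem of [6] is stated for the average trigger, but its proof transfers the bounds to the instantaneous trigger. Theorem 1 below proves the stated result, both for the average model and for two loops driven by measured signals. We do not prove the transfer, because Section IV shows that it is false.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $\|x\|_X=(x^\top Xx)^{1/2}$ for $X\succ0$. The mean of a signal over the last probing period $T$ is
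$$\langle f\rangle(t)=\frac1T\int_{t-T}^tf(s)\,ds .$$
Constants in $\mathcal O(\cdot)$ never depend on $t$ or $\omega$.

## II. Problem Formulation

### A. Static Map and Probing Signals

The measured output is
$$y=Q(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad\theta\in\mathbb R^n. \tag{1}$$
The probing and demodulation vectors have entries
$$S_i(t)=a_i\sin(\omega_i'\omega t),\qquad M_i(t)=\frac2{a_i}\sin(\omega_i'\omega t), \tag{2}$$
with $a_i\neq0$. Put $a=(\sum_ia_i^2)^{1/2}$, so that $\|S\|\le a$.

**Assumption 1.** The $\omega_i'$ are distinct positive rationals.

**Assumption 2.** The Hessian $H$ is sign definite and lies in the convex hull of known symmetric matrices $H_1,\dots,H_N$.

The further nonresonance conditions of [6] are not needed. After rescaling $\omega$, the $\omega_i'$ are integers and $T=2\pi/\omega$ is a common period.

### B. Estimation Error and Gradient Estimate

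Let $\tilde\theta$ be the estimation error, $\hat G$ the gradient estimate, $K$ the gain, and $v$ the last transmitted value. Then
$$\theta=\theta^*+\tilde\theta+S,\qquad\hat G=My,\qquad\dot{\tilde\theta}=Kv. \tag{3}$$
Probing starts at time $-T$, with $v=0$ until time $0$, so that means are defined for all $t\ge0$.

For every fixed $x\in\mathbb R^n$,
$$\big\langle M\,Q(\theta^*+x+S)\big\rangle=Hx. \tag{4}$$
Indeed, $Q(\theta^*+x+S)$ is $S^\top Hx$ plus an even function of time, $M$ is odd, and $\langle MS^\top\rangle=I$.

### C. Event-Triggered Control

Given $Q_G,Q_e\succ0$, let $\Gamma(g,e)=\|g\|_{Q_G}^2-\|e\|_{Q_e}^2$. To *trigger on a signal* $g$ is to set $t_0=0$,
$$t_{k+1}=\inf\{t>t_k:\ \Gamma(g(t),\,g(t_k)-g(t))<0\}, \tag{5}$$
and $v=g(t_k)$ on $[t_k,t_{k+1})$. The error $e=v-g$ then satisfies $\|e\|_{Q_e}\le\|g\|_{Q_G}$.

### D. Average Closed-Loop System

We treat three ways of imposing the triggering condition on averages.

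**Rule A (average model).** Trigger on $\hat G_{\rm av}=H\tilde\theta$, the average (4) of $\hat G$ with the state frozen. This gives
$$\dot{\hat G}_{\rm av}=HK(\hat G_{\rm av}+e),\qquad\dot{\tilde\theta}=K\hat G_{\rm av}(t_k). \tag{6}$$
These are the average system, trigger and control law named in [6, Theorem 1], written in unscaled time.

**Rule B (original control law, average condition).** Transmit $v=\hat G(t_k)$ at any instants $0=t_0<t_1<\cdots$ without a finite accumulation point, such that $e=v-\hat G$ satisfies
$$\|\langle e\rangle\|_{Q_e}\le\|\langle\hat G\rangle\|_{Q_G}+cT,\qquad t\ge T. \tag{7}$$
Here $c\ge0$ is fixed. For $c=0$, this is the average triggering inequality $\Gamma(\langle\hat G\rangle,\langle e\rangle)\ge0$ for the true signals. Remark 1 gives a causal way to enforce (7) for a suitable $c$.

**Rule C (measured average).** Trigger on $\langle\hat G\rangle$. This implements Rule A using only the output $y$.

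## III. Co-Design Condition and Stability Analysis

We first derive a decay estimate from the LMI, then prove the theorem, and finally bound the inter-event times.

### A. Co-Design Condition

Fix $\eta>0$. The condition of [6] asks for $W,\tilde Q_G,\tilde Q_e\succ0$ and $Z$ such that
$$\begin{bmatrix}Z^\top H_i+H_iZ+2\eta W&H_iZ&W\\ Z^\top H_i&-\tilde Q_e&0\\ W&0&-\tilde Q_G\end{bmatrix}\prec0,\qquad i=1,\dots,N. \tag{8}$$
The resulting design is
$$P=W^{-1},\qquad K=ZP,\qquad Q_G=\tilde Q_G^{-1},\qquad Q_e=P\tilde Q_eP. \tag{9}$$
As in [6], let $\kappa=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$ and $\kappa_\theta=\kappa\|H\|\|H^{-1}\|$.

**Lemma 1.** *Let Assumption 2, (8) and (9) hold, and let $\delta\ge0$. Suppose that $z$ is absolutely continuous on $[s,t]$ and that, almost everywhere,*
$$\dot z=HK(g+e),\qquad\|z-g\|\le\delta,\qquad\|e\|_{Q_e}\le\|g\|_{Q_G}+\delta. \tag{10}$$
*Then, with $C_0$ depending only on $H$ and the design,*
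$$\|z(t)\|\le\kappa\,\mathrm e^{-\eta(t-s)}\|z(s)\|+C_0\delta. \tag{11}$$

**Proof.** By convexity, (8) holds with $H$ in place of $H_i$. Evaluate its quadratic form at the vector $(Pg,Pe,Q_Gg)$. With $r=\|g\|+\|e\|$ and a constant $\gamma>0$, this gives
$$2g^\top PHK(g+e)+2\eta\,g^\top Pg+\Gamma(g,e)\le-\gamma r^2. \tag{12}$$
Let $V=z^\top Pz$. By (10), the sum of the first two terms differs from $\dot V+2\eta V$ by $\mathcal O(\delta r+\delta^2)$, and $-\Gamma\le2\delta\|g\|_{Q_G}+\delta^2$. Completing the square in $r$,
$$\dot V+2\eta V\le-\gamma r^2+C_1(\delta r+\delta^2)\le C_2\delta^2 .$$
Hence $V(t)\le\mathrm e^{-2\eta(t-s)}V(s)+C_2\delta^2/(2\eta)$, and taking square roots gives (11). ∎

### B. Stability and Convergence Analysis

**Theorem 1.** *Let Assumptions 1 and 2, (8) and (9) hold.*

*(i) The origin of the average system (6) is globally exponentially stable, with*
$$\|\hat G_{\rm av}(t)\|\le\kappa\,\mathrm e^{-\eta t}\|\hat G_{\rm av}(0)\|,\qquad\|\tilde\theta(t)\|\le\kappa_\theta\,\mathrm e^{-\eta t}\|\tilde\theta(0)\|. \tag{13}$$

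*(ii) Fix the map, the design, the amplitudes, $c\ge0$ and $R>0$. There are constants $C$ and $\omega^*$ such that, under any of Rules A, B and C, for $\omega>\omega^*$ and $\|\theta(0)-\theta^*\|\le R$,*
$$\|\theta(t)-\theta^*\|\le r_0\,\mathrm e^{-\eta t}+a+\frac C\omega, \tag{14}$$
$$|y(t)-Q^*|\le\|H\|\left[\frac{r_0^2}2\,\mathrm e^{-2\eta t}+r_0\,\mathrm e^{-\eta t}\Big(a+\frac C\omega\Big)+a^2+\frac{C^2}{\omega^2}\right] \tag{15}$$
*for all $t\ge0$, where $r_0=\kappa_\theta\|\theta(0)-\theta^*\|$.*

These estimates imply (42) and (43) of [6], with the same $\eta$ and $\kappa_\theta$ and the same transient constant $\frac12\|H\|r_0^2$.

**Proof.** We argue on the interval of existence. This is $[0,\infty)$ by definition under Rule B, and by Proposition 1 under Rules A and C.

Under Rule A, Lemma 1 with $z=g=H\tilde\theta$ and $\delta=0$ gives (13).

Under Rules B and C, take $T\le1$ and work up to the first time at which $\|\tilde\theta\|$ reaches $\rho=\kappa_\theta R+1$. Until then $\hat G$, and hence $v$, is bounded independently of $\omega$. Thus $\tilde\theta$ varies by $\mathcal O(T)$ over a period. Since $Q$ is Lipschitz on bounded sets, (4) with $x=\tilde\theta(t)$ yields
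$$\langle\hat G\rangle=H\tilde\theta+\mathcal O(T). \tag{16}$$
Put $g=\langle\hat G\rangle$ and choose $z$ as follows:
$$\begin{aligned}\text{Rule B:}\quad&z=H\langle\tilde\theta\rangle,&&\dot z=HK\langle v\rangle=HK(g+\langle e\rangle),\\ \text{Rule C:}\quad&z=H\tilde\theta,&&\dot z=HKv=HK(g+e).\end{aligned}$$
In both cases $z=H\tilde\theta+\mathcal O(T)$. By (16) and the triggering condition, Lemma 1 applies on $[T,t]$ with $\delta=\mathcal O(T)$. Since $\mathrm e^{\eta T}=1+\mathcal O(T)$ and $\tilde\theta=\tilde\theta(0)+\mathcal O(T)$ on $[0,T]$, we obtain
$$\|\tilde\theta(t)\|\le\kappa_\theta\,\mathrm e^{-\eta t}\|\tilde\theta(0)\|+C/\omega. \tag{17}$$
The same two facts give (17) for $t\le T$, because $\kappa_\theta\ge1$. For $\omega>C$, the right side of (17) is smaller than $\rho$. So $\rho$ is never reached, and (17) holds throughout.

Finally, $S(0)=0$ and $\|S\|\le a$ turn (13) and (17) into (14). Substituting (14) in $|y-Q^*|\le\frac12\|H\|\|\theta-\theta^*\|^2$ gives (15). ∎

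**Remark 1.** To enforce Rule B, transmit $\hat G(t)$ whenever $\|e\|_{Q_e}$ reaches $\|\langle\hat G\rangle\|_{Q_G}+T$. While $\|\tilde\theta\|\le\rho$, estimate (16), which does not use (7), shows that $\langle\hat G\rangle$ varies by $\mathcal O(T)$ over a period. Taking means gives (7) on that interval with $c$ independent of $\omega$, which is all the proof needs. Events do not accumulate, since $\hat G$ is Lipschitz for fixed $\omega$ and the threshold is at least $T$.

**Proposition 1.** *In the setting of Theorem 1, Rules A and C satisfy $t_{k+1}-t_k\ge\tau^*$ for a constant $\tau^*>0$ independent of $\omega$. Under Rule C this requires $\omega$ sufficiently large and $\|\theta(0)-\theta^*\|\le R$.*

**Proof.** Let $g$ be the monitored signal. The trigger ensures $\|v\|=\mathcal O(\|g\|)$. Under Rule A, $\dot g=HKv$. Under Rule C,
$$\dot g(t)=M(t)\,\frac{y(t)-y(t-T)}T=\mathcal O\!\left(\frac{\|\tilde\theta(t)-\tilde\theta(t-T)\|}T\right),$$
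because $S$ is periodic and $\|\tilde\theta\|\le\rho$ on the interval of existence. In both cases there is $L>0$, independent of $\omega$, such that
$$\|\dot g(t)\|\le L\psi(t),\qquad\psi(t)=\max\{\|g(s)\|:\ \max(0,t-T)\le s\le t\}.$$

If $g(0)=0$, then $g\equiv0$ and no further event occurs. Otherwise, take $T$ so small that $\mathrm e^{2LT}<2$. This is no restriction under Rule A, whose dynamics do not involve $T$.

The inequality $\psi<2\|g\|$ holds at $t=0$. As long as it holds, $\|\dot g\|\le2L\|g\|$, so
$$\|g(s)\|\le\mathrm e^{2L(t-s)}\|g(t)\|,\qquad0\le s\le t.$$
At a first failure time this would give $g\neq0$ and $\psi\le\mathrm e^{2LT}\|g\|<2\|g\|$, a contradiction. Integrating $\dot g$ from $t_k$ therefore gives
$$\|e(t)\|\le\big(\mathrm e^{2L(t-t_k)}-1\big)\|g(t)\|.$$
An event requires $\|e\|\ge\|g\|/\beta$, where $\beta^2=\lambda_{\max}(Q_e)/\lambda_{\min}(Q_G)$. Hence $\tau^*=\ln(1+1/\beta)/(2L)$ works. ∎

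## IV. Counterexample for the Instantaneous Trigger

The proof in [6] passes from Rule A to triggering on $\hat G$ itself by treating $\hat G$ and $e$ as slow variables. However, their variation over one period does not tend to zero as $\omega\to\infty$. This section, which is not used above, shows that no other argument can justify that step.

**Proposition 2.** *Under Assumptions 1 and 2, (8) and (9), triggering on $\hat G$ gives $t_k=0$ for all $k$, for every $\omega$ and $\theta(0)$.*

**Proof.** Setting $e=-g$ in (12) shows that $\Gamma(g,-g)<0$ for $g\ne0$. Since $M(0)=0$, the first held value is zero. While it is held, $\tilde\theta$ is constant, $e=-\hat G$, and $\hat G=My$ is analytic. Moreover, $\hat G\not\equiv0$, because the even part of $y$ is a constant plus the nonconstant function $\frac12S^\top HS$. Thus $\Gamma<0$ for all small $t>0$. So $t_1=0$, and the argument repeats. ∎

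One might try to remove this obstruction with an offset, or by suspending the trigger near the zeros of $M$. Consider
$$\begin{gathered}n=2,\quad N=1,\quad H=H_1=I,\quad Q^*=1,\quad\theta(0)=\theta^*=0,\\ (\omega_1',\omega_2')=(1,4),\quad a_1=a_2=\alpha,\quad\eta=1,\quad W=I,\quad K=-2I,\\ Q_G=A=\operatorname{diag}(1,\mu),\quad Q_e=\sigma^{-2}B,\quad B=\operatorname{diag}(\mu,1),\end{gathered} \tag{18}$$
with $\sigma>0$ and $4\sigma^2<\mu<1$. By a Schur complement, (8) reduces to $-2I+A+4\sigma^2B^{-1}\prec0$, which holds. The frequencies also avoid the resonances excluded in [6].

Fix an offset $\nu\in[0,1]$. Call a solution of (3) *regularized* if $v(t)$ is always a present or past value of $\hat G$, and the following holds outside the windows $\operatorname{dist}(\omega t,\pi\mathbb Z)\le\sigma^2$. The error $e=v-\hat G$ satisfies
$$\|e\|_{Q_e}\le\|\hat G\|_{Q_G}+\nu, \tag{19}$$
and $v$ changes only by being reset to $\hat G$ at instants when equality is reached. Transmissions inside the windows are arbitrary. This class includes the trigger with an offset $\nu>0$. With $\nu=0$, it includes any continuation of (5) through the zeros of $M$.

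**Proposition 3.** *There are $\mu$ and $\sigma$ in (18) such that, for all $0<\alpha\le\sigma^2$ and $\omega\ge\alpha^{-2}$, no regularized solution satisfies $\|\tilde\theta(t)\|\le1$ for all $t\ge0$.*

**Proof.** Use the time $\tau=\omega t$, with primes denoting derivatives in $\tau$, and let $m(\tau)=(\sin\tau,\sin4\tau)^\top$. The derivative $m'$ never vanishes, since $\cos\tau=0$ implies $\cos4\tau=1$. Define the Lipschitz function $f$ and the vector $b$ by
$$f=\frac{\|m\|_A}{\|m'\|_B}\,m',\qquad b=\int_0^{2\pi}f\,d\tau .$$
As $\mu\to0$, dominated convergence gives
$$b_2\to\int_0^{2\pi}|\sin\tau|\operatorname{sgn}(\cos4\tau)\,d\tau=4\Big(1-2\cos\frac\pi8+2\cos\frac{3\pi}8\Big)<0 .$$
Fix $\mu$ with $b_2<0$. From now on $\sigma$ is small, and the constants in $\mathcal O(\cdot)$ depend only on $\mu$.

Suppose that $\|\tilde\theta\|\le1$ for all time. Then $1\le y=\mathcal O(1)$ and $v=\mathcal O(1/\alpha)$, so
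$$y'=\mathcal O\Big(\alpha+\frac1{\alpha\omega}\Big)=\mathcal O(\sigma^2).$$
Take a period $[2\pi j,2\pi(j+1)]$, and let $y_0$ be the value of $y$ at its start. Put $h=\alpha\hat G/(2y_0)=my/y_0$ and $\varepsilon=\alpha e/(2y_0)$. On this period,
$$h=m+\mathcal O(\sigma^2),\qquad h(\tau)-h(s)=(\tau-s)\big(m'(s)+\mathcal O(\sigma^2+|\tau-s|)\big). \tag{20}$$

Outside the windows, (19) reads $\|\varepsilon\|_B\le\sigma\|m\|_A+\mathcal O(\sigma^3)$. There are finitely many resets there, since $h$ is Lipschitz and bounded away from zero. Between resets, $\varepsilon'=-h'$. Because $\varepsilon=\mathcal O(\sigma)$ and $\min\|m'\|>0$, (20) forces each holding interval outside the windows to have length $\mathcal O(\sigma)$.

Consider successive resets $s$ and $s+\ell$ with no window between them. By (20) and equality in (19) just before the second reset,
$$\varepsilon(\tau)=-(\tau-s)\big(m'(s)+\mathcal O(\sigma)\big),\qquad\ell\,\|m'(s)\|_B=\sigma\|m(s)\|_A+\mathcal O(\sigma^2).$$
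Consequently,
$$\int_s^{s+\ell}\varepsilon\,d\tau=-\frac{\sigma\ell}2f(s)+\mathcal O(\sigma^2\ell)=-\frac\sigma2\int_s^{s+\ell}f\,d\tau+\mathcal O(\sigma^2\ell).$$

The rest of the period consists of the windows and at most four adjacent intervals. The windows have total length $4\sigma^2$, and $\varepsilon=\mathcal O(1)$ on them. The adjacent intervals have length $\mathcal O(\sigma)$, and $\varepsilon=\mathcal O(\sigma)$ on them. These pieces contribute $\mathcal O(\sigma^2)$ to both $\int\varepsilon$ and $\sigma\int f$.

Over the whole period, therefore, $\int\varepsilon=-\sigma b/2+\mathcal O(\sigma^2)$, while $\int h=\mathcal O(\sigma^2)$. By (3), the increment of $\tilde\theta$ is
$$-\frac{4y_0}{\alpha\omega}\int(h+\varepsilon)\,d\tau=\frac{2y_0\sigma}{\alpha\omega}\big(b+\mathcal O(\sigma)\big).$$
For small $\sigma$, the component $\tilde\theta_2$ thus decreases by at least $\sigma|b_2|/(\alpha\omega)$ in every period. This contradicts $\|\tilde\theta\|\le1$. ∎

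Every regularized solution on $[0,\infty)$ in Proposition 3 starts at the optimizer and reaches $\|\theta-\theta^*\|>1-a$. Taking $a$ small and then $\omega$ large rules out a residual $\mathcal O(a+1/\omega)$, even if the coefficient of $1/\omega$ may depend on $a$.

If all frequency ratios are odd integers, then $m(\tau+\pi)=-m(\tau)$ and $b=0$. This leading drift term is therefore absent for the ratios $(1,7)$ simulated in [6].

## V. Conclusion

Under the average triggering condition, the stability theorem of [6] follows from the identity (4) and one evaluation of the LMI. The argument applies to the full quadratic map and to any ball of initial conditions, provided that the frequency is high enough. The same bounds fail in general for the instantaneous trigger, whose error can have a nonzero mean at the optimizer. Triggering on the one-period mean of the gradient estimate retains the co-designed matrices and the prescribed rate, with a minimum inter-event time independent of the frequency.

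## References

[1] M. Abdelgalil and J. I. Poveda, "On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach," arXiv:2512.09113, 2025.

[2] E. Fridman and J. Zhang, "Averaging of linear systems with almost periodic coefficients: A time-delay approach," *Automatica*, vol. 122, Art. no. 109287, 2020.

[3] M. Haring, N. van de Wouw, and D. Nešić, "Extremum-seeking control for nonlinear systems with periodic steady-state outputs," *Automatica*, vol. 49, 2013.

[4] S. Klymchuk, A. Plotnikov, and N. Skripnik, "Overview of V. A. Plotnikov's research on averaging of differential inclusions," *Physica D*, vol. 241, no. 22, pp. 1932–1947, 2012.

[5] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, pp. 595–601, 2000.

[6] R. Luo, P. H. S. Coutinho, V. H. P. Rodrigues, T. R. Oliveira, and M. Krstić, "Towards co-designed event-triggered extremum seeking," arXiv:2608.10246, 2026.

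[7] V. A. Plotnikov, "Averaging of differential inclusions," *Ukrainian Mathematical Journal*, vol. 31, pp. 454–457, 1979.

[8] V. H. P. Rodrigues, T. R. Oliveira, L. Hsu, M. Diagne, and M. Krstić, "Event-triggered and periodic event-triggered extremum seeking control," *Automatica*, vol. 174, Art. no. 112161, 2025.

[9] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Small-gain analysis of robust event-triggered extremum seeking for scalar maps," arXiv:2611.25161, 2026.

[10] V. H. P. Rodrigues, T. R. Oliveira, M. Krstić, and Z.-P. Jiang, "Robust event-triggered extremum seeking: A small gain paradigm," arXiv:2612.06890, 2026.

[11] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, pp. 1680–1685, 2007.

[12] X. Yang and E. Fridman, "A robust time-delay approach to extremum seeking via ISS analysis of the averaged system," arXiv:2302.01732, 2023.

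[13] Y. Zhu and E. Fridman, "Extremum seeking via a time-delay approach to averaging," *Automatica*, vol. 135, Art. no. 109965, 2022.
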